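\documentclass[letterpaper,journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\spow}[2]{\left\lceil #1\right\rfloor^{#2}}
\newcommand{\np}[1]{\left\Vert #1\right\Vert_{P}}
\DeclareMathOperator{\sign}{sign}

\title{MIMO Super-Twisting Controller: a short stability proof using a weighted 1-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Garc\'{i}a-Mathey and Moreno on the MIMO Super-Twisting controller and its continuous homogeneous approximations. The plant has relative degree one and a Lipschitz perturbation. Its control matrix is known up to a constant left factor, which lies in an interval whose boundary matrix is an M-matrix. The Lyapunov function is a sum of two weighted 1-norms. One estimate of its derivative gives finite-time stability for the discontinuous controller. For the continuous controllers the same estimate gives input-to-state stability, and finite-time or exponential stability when the perturbation is constant. The gains are explicit, and they are the same for all admissible plants and all homogeneity degrees in $[-1,0]$.
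\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} Super-Twisting algorithm \cite{Lev93} is a nonlinear PI controller that rejects Lipschitz perturbations in finite time with a continuous control signal. For a single input, several strict Lyapunov functions are available \cite{MorOso12,SeeHor17}. With several inputs and an uncertain control matrix the channels cannot be decoupled, and the analysis has to account for their interaction.

Much of the MIMO literature follows \cite{NagEdw14} and uses unit-vector feedback. The sensitivity of that scheme to a non-symmetric control matrix is examined in \cite{KeiNun19}. Time- and state-dependent uncertainty is treated in \cite{MorRio22}, and a recent design by linear matrix inequalities is given in \cite{NunHsu26}.

Garc\'{i}a-Mathey and Moreno \cite{GarMor22,MorGar24} study componentwise feedback instead, with a homogeneity degree $l\in[-1,0]$. Their main theorem states that stabilizing gains exist if the boundary matrix of the uncertainty interval is an M-matrix. The argument in \cite{GarMor22} starts from a storage function, raises it to a power and adds a cross-term. It then uses a domination lemma for homogeneous functions, several theorems on M-matrices, an algebraic Lyapunov equation and a gain scaling. One of these steps has a gap, described in Section \ref{sub:Discussion}.\footnote{All comparisons refer to the arXiv text \cite{GarMor22}. The journal version \cite{MorGar24} could not be consulted.}

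The closest later work known to us is that of Aldana-L\'{o}pez \cite{Ald26}. For $l=-1$ and a fixed left factor $\Upsilon$, finite-time stability can be deduced from \cite[Theorem 1]{Ald26}, once a positive diagonal $D$ is found that makes $\Upsilon D+D\Upsilon^{T}$ positive definite. That proof uses convex conjugates and homogeneity, and its gain thresholds are defined by optimization problems. The theorem does not address $l>-1$.

This paper proves the whole theorem of \cite{GarMor22} from two elementary inequalities and one differentiation. The two gains in the control signal are taken equal, so that the uncertain matrix acts on a single error vector. The Lyapunov function is chosen so that its gradient with respect to the plant state is the weighted \emph{sign} of that error. Diagonal dominance then applies directly, and the remaining terms are bounded channel by channel. No matrix Lyapunov equation, diagonal stability theorem or compactness argument is needed.

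The ingredients have precedents. The form of the closed loop with equal gains is the normalization used for differentiators in \cite{CruMor19} and, with a matrix factor, in \cite[Lemma 1]{Ald26}. Making the integrator slow relative to the proportional loop is the principle of low-gain integral control \cite{Sim21}. Raising both terms of an error to a power, to make it differentiable, comes from the technique of adding a power integrator \cite{QiaLin01}. Weighted 1-norms are classical Lyapunov functions for diagonally dominant systems, including sliding-mode ones \cite{KasBha00}. A piecewise smooth Lipschitz Lyapunov function for the scalar Super-Twisting algorithm appears in \cite{SeeHor17}. The contribution here is to combine these ideas in the function \eqref{eq:V} and the estimate \eqref{eq:Vdot}.

\subsection{Notation and preliminaries}

A square matrix is an \emph{M-matrix} if its off-diagonal entries are nonpositive and its eigenvalues have positive real parts. The Euclidean norm and its induced matrix norm are written $\Vert\cdot\Vert$, and $\mathbf{1}$ is the vector of ones. For a vector $p$ with positive entries we put
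\[
P=\mathrm{diag}\{p_i\},\qquad \np{a}=\sum_{i}p_i|a_i|\,.
\]
For real $a$ and $d\geq0$, let $\spow{a}{d}=|a|^{d}\sign(a)$, with $|a|^{0}=1$ and $\sign(0)=0$. There is one exception: $\spow{0}{0}$ stands for an arbitrary number in $[-1,1]$. These operations act on vectors entry by entry.

Solutions are locally absolutely continuous and satisfy their equations almost everywhere (a.e.). By the convention on $\spow{0}{0}$, this covers all Filippov solutions \cite{Fil88}. Stability properties are global and refer to all solutions. The origin is \emph{finite-time stable} if it is Lyapunov stable and every solution reaches it in finite time. A system with state $\xi$ and input $\Delta$ is \emph{input-to-state stable} (ISS) if
\[
\Vert\xi(t)\Vert\leq\beta\left(\Vert\xi(t_0)\Vert,t-t_0\right)+\gamma\left(\operatorname{ess\,sup}\Vert\Delta\Vert\right),\qquad t\geq t_0,
\]
for some $\beta$ of class $\mathcal{KL}$ and $\gamma$ of class $\mathcal{K}$.

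\section{Problem formulation and proposed solution}

The setting is that of \cite{GarMor22}. The plant is
\begin{equation}
\dot{x}=\Upsilon G_{0}(t,x)u+\delta(t),\qquad x,u\in\mathbb{R}^{m}.\label{eq:Plant}
\end{equation}
The matrix $G_0$ is known and continuous, with $|\det G_0|\geq\varepsilon>0$ and $\Vert G_0\Vert\leq\gamma_2$ everywhere. Of the constant matrix $\Upsilon=[\upsilon_{ij}]$ only the bounds
\begin{equation}
\upsilon_{ii}\geq\underline{\upsilon}_{ii}>0,\qquad|\upsilon_{ij}|\leq\bar{\upsilon}_{ij},\qquad i,j=1,\dots,m,\label{eq:Interval}
\end{equation}
are known. The perturbation is Lipschitz, with
\begin{equation}
\Vert\dot{\delta}(t)\Vert\leq C\quad\text{a.e.}\label{eq:Lip}
\end{equation}
The task is to stabilize $x=0$ with a continuous control signal, using only this information.

\subsection{Control structure}

For $l\in[-1,0]$ the controller is
\begin{equation}
u=-K(t,x)\spow{x}{\frac{1}{1-l}}+B(t,x)v,\qquad
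\dot{v}=-K_{I}(t,x)\spow{x}{\frac{1+l}{1-l}}.\label{eq:Control}
\end{equation}
It is the Super-Twisting algorithm for $l=-1$ and a linear PI law for $l=0$. We call the gains $K,B,K_I$ \emph{admissible} if they meet the requirements of \cite{GarMor22}: they are continuous and invertible, their norms lie between positive constants, and $\mathcal{N}=\Upsilon G_0B$ is constant. With $x_I=v+\mathcal{N}^{-1}\delta$ and $\Delta=\mathcal{N}^{-1}\dot{\delta}$, the closed loop reads
\begin{equation}
\dot{x}=\Upsilon G_0\left(-K\spow{x}{\frac{1}{1-l}}+Bx_{I}\right),\qquad
\dot{x}_{I}=-K_{I}\spow{x}{\frac{1+l}{1-l}}+\Delta\,.\label{eq:Closed}
\end{equation}

\subsection{Existence conditions for the controller}

The \emph{boundary matrix} $\mathcal{B}$ of \eqref{eq:Interval} has diagonal entries $\underline{\upsilon}_{ii}$ and off-diagonal entries $-\bar{\upsilon}_{ij}$.

\begin{thm}[{stated in \cite[Theorem 1]{GarMor22}}]\label{thm:Main}
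Let the plant \eqref{eq:Plant} satisfy the assumptions above, and let $\mathcal{B}$ be an M-matrix. For every $C\geq0$ there are admissible gains such that, for all $\Upsilon$ satisfying \eqref{eq:Interval} and all $\delta$ satisfying \eqref{eq:Lip}, system \eqref{eq:Closed} has the following properties.
\begin{enumerate}
\item If $l=-1$, the origin $(x,x_I)=0$ is finite-time stable.
\item If $l\in(-1,0)$ and $C=0$, the origin is finite-time stable.
\item If $l=0$ and $C=0$, the origin is exponentially stable.
\item If $l\in(-1,0]$, the system is ISS with respect to $\Delta$.
\end{enumerate}
\end{thm}

Section \ref{sec:Stability} proves the theorem for the gains defined next.

\subsection{Gain design}

Compute from the boundary matrix
\begin{equation}
h=(\mathcal{B}^{T})^{-1}\mathbf{1},\qquad p=\frac{h}{\min_i h_i},\qquad\mu=\frac{1}{\max_i h_i}\,.\label{eq:Weights}
\end{equation}
Lemma \ref{lem:Matrix} below shows that all $h_i$ are positive, so that $p_i\geq1$ and $\mu>0$. Take
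\begin{equation}
K=B=k\,G_0^{-1}(t,x),\qquad K_I=I,\qquad k\mu\geq\max\left\{14,\;6\Vert p\Vert C\right\}.\label{eq:Gains}
\end{equation}
These gains depend neither on $\Upsilon$ nor on $l$. They are admissible: $\mathcal{N}=k\Upsilon$ is constant, and the singular values of $G_0$ lie in $[\varepsilon\gamma_2^{1-m},\gamma_2]$, since each is at most $\gamma_2$ and their product is at least $\varepsilon$.

\subsection{Discussion of the results}\label{sub:Discussion}

With the gains \eqref{eq:Gains} and $x_I$ frozen, the first equation of \eqref{eq:Closed} has the equilibrium $x=\spow{x_I}{1-l}$, whatever the value of $\Upsilon$. At this point the second equation is $\dot{x}_I=-\spow{x_I}{1+l}+\Delta$, which is decoupled. Accordingly, the Lyapunov function adds the distance from $x$ to this equilibrium and twice the distance from the equilibrium to zero. The bound on $k$ is sufficient, and no attempt is made to minimize it.

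The passivity argument of \cite{GarMor22} relies instead on an exact cancellation. For $K=G_0^{-1}\mathcal{K}$ and $B=G_0^{-1}\mathbb{B}$ it needs $P\Upsilon\mathbb{B}=K_I^{T}\Gamma$, with $P$ positive diagonal and $\Gamma$ symmetric positive definite. The feasibility argument there establishes only the symmetrized consequence
\[
P\Upsilon\mathbb{B}\Gamma^{-1}+\Gamma^{-1}(P\Upsilon\mathbb{B})^{T}=K_I+K_I^{T},
\]
which does not suffice. For example, take $l=0$ and
\[
\Upsilon=\begin{bmatrix}2&1\\-1&2\end{bmatrix},\qquad P=\mathcal{K}=\mathbb{B}=I,\qquad K_I=10I,\qquad\Gamma=\tfrac15I.
\]
The symmetrized equation holds, as do the other relations in the gain design section of \cite{GarMor22}. Yet the closed loop has the characteristic polynomial $(s^2+25)(s^2+4s+20)$, so it is not asymptotically stable. The proof below does not use this step, and it shows that the theorem itself is correct.

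\section{Numerical example}

In the camera problem of \cite{KeiNun19,GarMor22}, $m=2$ and $\Upsilon$ is a rotation through an unknown angle of magnitude at most $\theta_0<45^{\circ}$. Then
\[
\mathcal{B}=\begin{bmatrix}\cos\theta_0&-\sin\theta_0\\-\sin\theta_0&\cos\theta_0\end{bmatrix},\qquad p=\mathbf{1},\qquad\mu=\cos\theta_0-\sin\theta_0.
\]
For $\theta_0=30^{\circ}$ and $\delta=[\sin5t,\ \sin2t]^{T}$ one may take $C=\sqrt{29}$, and \eqref{eq:Gains} holds with $k=125$. This is much larger than the gains simulated in \cite{GarMor22}, but it is guaranteed for every angle in the range and every perturbation with this bound.

\section{Stability analysis}\label{sec:Stability}

We first prove two inequalities, and then use them to bound the derivative of a Lyapunov function. Throughout, $q=1-l\in[1,2]$.

\subsection{Two elementary inequalities}

\begin{lem}\label{lem:Matrix}
If $\mathcal{B}$ is an M-matrix, the vector $h$ in \eqref{eq:Weights} has positive entries. Moreover, for every $\Upsilon$ satisfying \eqref{eq:Interval} and every $a\in\mathbb{R}^m$,
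\[
\np{\Upsilon a}\geq\sign(a)^{T}P\Upsilon a\geq\mu\np{a}.
\]
\end{lem}
\begin{proof}
For $c=\max_i\underline{\upsilon}_{ii}$ the matrix $cI-\mathcal{B}^T$ has nonnegative entries, so the exponential series gives $\exp(-\mathcal{B}^{T}t)\geq\exp(-ct)I$ entrywise for $t\geq0$. As the eigenvalues of $\mathcal{B}$ have positive real parts, $h=\int_0^\infty\exp(-\mathcal{B}^{T}t)\mathbf{1}\,dt\geq\mathbf{1}/c$. The first inequality is immediate. For the second, \eqref{eq:Interval} and $\mathcal{B}^Tp=\mathbf{1}/\min_ih_i\geq\mu p$ give
\[
\sign(a)^{T}P\Upsilon a\geq p^{T}\mathcal{B}|a|\geq\mu p^{T}|a|.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:Scalar}
For all $a,b\in\mathbb{R}$ and $q\in[1,2]$,
$\;\bigl|b-|b|^{q-1}\spow{a}{2-q}\bigr|\leq2|a-b|$.
\end{lem}
\begin{proof}
The case $b=0$ is clear. Otherwise divide by $|b|$ and put $s=a/b$. The claim becomes $|1-\spow{s}{2-q}|\leq2|1-s|$. If $s>0$, then $s^{2-q}$ lies between $1$ and $s$. If $s\leq0$, the left side is at most $1+\max\{1,|s|\}\leq2(1+|s|)$.
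\end{proof}

\subsection{A strong Lyapunov function}

Write $z=x_I$ and
\[
y=\spow{x}{1/q},\qquad w=\spow{z}{q},\qquad e=y-z,\qquad\rho=\np{e}+\np{z}.
\]
With the gains \eqref{eq:Gains}, system \eqref{eq:Closed} is
\begin{equation}
\dot{x}=-k\Upsilon e,\qquad\dot{z}=-\spow{y}{2-q}+\Delta.\label{eq:Normal}
\end{equation}
Define
\begin{equation}
V=\np{x-w}+2\np{w}.\label{eq:V}
\end{equation}
Both $\np{y}$ and $\np{z}$ are at most $\rho$. Since $p_i\geq1$, also $|y_i|,|z_i|\leq\rho$, and so $\np{x},\np{w}\leq\rho^q$. The triangle inequality now gives
\begin{equation}
\np{x}+\np{w}\leq V\leq\np{x}+3\np{w}\leq4\rho^{q}.\label{eq:Sandwich}
\end{equation}
In particular, $V$ lies between two $\mathcal{K}_\infty$ functions of $\Vert(x,z)\Vert$.

The map $z\mapsto w$ is continuously differentiable, so $w$ and $V$ are locally absolutely continuous along any solution. From $\dot{w}_i=q|z_i|^{q-1}\dot{z}_i$ we get
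\[
\dot{w}=q(r-z),\qquad r_i=z_i-|z_i|^{q-1}\spow{y_i}{2-q}+|z_i|^{q-1}\Delta_i,
\]
and Lemma \ref{lem:Scalar} yields
\begin{equation}
\np{r}\leq2\np{e}+\rho^{q-1}\np{\Delta}.\label{eq:r}
\end{equation}

Any absolutely continuous scalar $f$ satisfies $\frac{d}{dt}|f|=\sign(f)\dot{f}$ a.e. Indeed, $|f|$ has a minimum at each zero of $f$, so its derivative there is zero if it exists. Signed powers with positive exponent are strictly increasing, so $\sign(x-w)=\sign(e)$ and $\sign(w)=\sign(z)$. Hence, a.e.,
\begin{align}
\dot{V}&=-k\sign(e)^{T}P\Upsilon e+q\bigl(2\sign(z)-\sign(e)\bigr)^{T}P(r-z)\nonumber\\
&\leq-k\mu\np{e}-q\np{z}+3q\np{r}\nonumber\\
&\leq-q\rho+3q\rho^{q-1}\np{\Delta}.\label{eq:Vdot}
\end{align}
The second line uses Lemma \ref{lem:Matrix}. The third uses \eqref{eq:r} and $k\mu\geq14\geq7q$. Since $\rho\geq(V/4)^{1/q}$ by \eqref{eq:Sandwich}, it follows that, a.e.,
\begin{equation}
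6\np{\Delta}\leq(V/4)^{\frac{2-q}{q}}\quad\Longrightarrow\quad\dot{V}\leq-\frac{q}{2}\rho\leq-\frac18V^{1/q}.\label{eq:Decay}
\end{equation}

\subsection{Proof of Theorem \ref{thm:Main}}

In item 1) we have $q=2$, and the premise of \eqref{eq:Decay} is $6\np{\Delta}\leq1$. It holds by \eqref{eq:Gains}, because $k\Upsilon\Delta=\dot\delta$ and Lemma \ref{lem:Matrix} give
\[
k\mu\np{\Delta}\leq\Vert\dot{\delta}\Vert_P\leq\Vert p\Vert C.
\]
In items 2) and 3) the premise holds because $\Delta=0$. In these three cases put $V_*=0$. In item 4) we have $q<2$, and the premise holds whenever $V$ exceeds
\[
V_*=4\left(6\operatorname{ess\,sup}\np{\Delta}\right)^{\frac{q}{2-q}}.
\]

In every case, therefore, $\dot{V}\leq-\frac18V^{1/q}$ at almost all times with $V>V_*$. A solution cannot leave the set $\{V\leq V_*\}$, and until it enters this set the inequality can be integrated. This gives
\begin{equation}
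V(t)\leq\max\left\{\phi\bigl(V(t_0),t-t_0\bigr),\,V_*\right\},\label{eq:Bound}
\end{equation}
where
\[
\phi(s,\tau)=\begin{cases}s\exp(-\tau/8),&q=1,\\[1mm]
\left(\max\left\{0,\;s^{\frac{q-1}{q}}-\frac{q-1}{8q}\tau\right\}\right)^{\frac{q}{q-1}},&q>1.\end{cases}
\]
By \eqref{eq:Sandwich} and \eqref{eq:Bound}, solutions are bounded, and so they exist for all $t\geq t_0$.

In items 1) and 2), $V$ never exceeds $V(t_0)$, and it vanishes for
\[
t-t_0\geq\frac{8q}{q-1}V(t_0)^{\frac{q-1}{q}}.
\]
With \eqref{eq:Sandwich}, this is finite-time stability. In item 3), $V$ is a norm of $(x,z)$ and decays exponentially. In item 4), \eqref{eq:Sandwich} turns \eqref{eq:Bound} into the ISS estimate, since $\phi(s,\tau)$ is bounded by the $\mathcal{KL}$ function $\phi(s,\tau)+s\exp(-\tau)$. This proves the theorem. \hfill$\square$

\medskip
The next two remarks are not needed for Theorem \ref{thm:Main}. They record what else the same estimate gives.

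\begin{rem}[Full matrix gains]
Let the inequality in \eqref{eq:Gains} be strict. Then the theorem also holds for $K=G_0^{-1}\mathcal{K}$, $B=G_0^{-1}\mathbb{B}$ and $K_I$, for all constant triples $(\mathcal{K},\mathbb{B},K_I)$ in a neighborhood of $(kI,kI,I)$. Indeed, the two equations \eqref{eq:Normal} acquire the terms
\[
\Upsilon\bigl((kI-\mathcal{K})y+(\mathbb{B}-kI)z\bigr)\qquad\text{and}\qquad(I-K_I)\spow{y}{2-q}.
\]
The $i$th entry of the second term enters $\dot V$ with a factor of size at most $3qp_i|z_i|^{q-1}$. Since $|y_i|,|z_i|\leq\rho$ and the set \eqref{eq:Interval} is bounded, the two terms add at most $q\rho/4$ to \eqref{eq:Vdot} in a small enough neighborhood, uniformly in $\Upsilon$. So \eqref{eq:Decay} holds with its decay rates halved. After shrinking the neighborhood, Lemma \ref{lem:Matrix} also gives $\np{\Upsilon\mathbb{B}a}\geq\kappa\np{a}$ with a fixed $\kappa>6\Vert p\Vert C$. Thus $6\np{\Delta}\leq1$ still holds, and the proof concludes as before.
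\end{rem}

\begin{rem}[Varying uncertainty]
The function $V$ does not contain $\Upsilon$, and Lemma \ref{lem:Matrix} is applied at each instant separately. The proof therefore also covers the plant $\dot{x}=\Upsilon(t,x)\left(G_0(t,x)u+d(t)\right)$, where $\Upsilon(t,x)$ is continuous and satisfies \eqref{eq:Interval} pointwise, and $d$ is Lipschitz with constant $C/\mu$. One keeps the gains \eqref{eq:Gains} and takes $x_I=v+d/k$ and $\Delta=\dot{d}/k$.
\end{rem}

\end{document}
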